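# Escaping Saddle Points with Stochastic Momentum: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lin and Abernethy (2020) showed that SGD with heavy ball momentum $\beta$ and a periodically boosted step size finds an $(\epsilon,\epsilon)$-second-order stationary point in $O\big((1-\beta)\log\frac{1}{(1-\beta)\epsilon}\cdot\epsilon^{-10}\big)$ iterations. They assume correlated negative curvature and three further properties of the trajectory. We give a short, self-contained proof of their theorem. We follow the covariance of the trajectory with the negative curvature component of one boosted step. This reduces escape from a saddle to an induction on two scalar sequences. The proof uses none of the three further properties, and it removes the logarithm from the bound.

## 1 Introduction

Heavy ball momentum is a standard part of stochastic gradient training, and one explanation for its success is that it shortens the time spent near saddle points. Wang, Lin and Abernethy (2020), henceforth WLA, made this precise for the problem $\min_{w\in\mathbb R^d} f(w):=\mathbb E_\xi[f(w;\xi)]$ and the following method, which is their Algorithm 2.

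> **Algorithm 1: heavy ball SGD with boosted steps**
>
> Take step sizes $r,\eta>0$, a momentum parameter $\beta\in[0,1)$, an integer period $\tau\ge1$ and a point $w_0$. Put $m_{-1}=0$. For $t=0,1,2,\dots$:
>
> 1. Draw $g_t=\nabla f(w_t;\xi_t)$ and set $m_t=\beta m_{t-1}+g_t$.
> 2. Set $\eta_t=r$ if $\tau$ divides $t$ (a *boosted step*), and $\eta_t=\eta$ otherwise.
> 3. Set $w_{t+1}=w_t-\eta_t m_t$.

The target is an *$(\epsilon,\epsilon)$-second-order stationary point*, meaning a point $w$ with
$$\|\nabla f(w)\|\le\epsilon\qquad\text{and}\qquad\nabla^2f(w)\succeq-\epsilon I .$$
The algorithm injects no noise, so the momentum itself must supply a component along an escape direction. WLA express this by adapting a condition of Daneshmand et al. (2018).

**Definition 1.** Let $v_t$ be a unit eigenvector for the least eigenvalue of $\nabla^2f(w_t)$. The momentum has **Correlated Negative Curvature (CNC)** with parameter $\gamma>0$ if
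$$\mathbb E_t\big[\langle m_t,v_t\rangle^2\big]\ge\gamma$$
whenever $\|\nabla f(w_t)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(w_t))<-\epsilon$.

Besides CNC, WLA assume three properties that relate the momentum to the gradient and the Hessian, called APAG, APCG and GrACE. Their proof has fifteen lemmas. It expands the displacement from a saddle into five terms built from products of time-dependent matrices, estimates the cross terms in its squared norm, and tracks the function value in three regimes.

**Contribution:** We prove their main theorem with three lemmas. Two are standard in kind: gradients are small on average, and hence so are displacements. The third bounds the probability of being at a saddle directly by a discounted squared displacement. The matrix products, the cross-term estimates and the separate descent arguments all disappear. So do APAG, APCG and GrACE, whose justification WLA left open. The resulting bound is $T=O((1-\beta)\epsilon^{-10})$.

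**Notation:** We write $b:=1-\beta$. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $w_0,\dots,w_t$. This history determines $v_t$ and $m_{t-1}$. Matrix norms are spectral norms.

## 2 Background

### 2.1 A one-dimensional picture

The following example is only motivation. Take $f(w)=\phi w-\lambda w^2/2$ with $\lambda>0$, and put $x_t=-w_t$ and $y_t=m_t$. The algorithm reads
$$y_t=\beta y_{t-1}+\lambda x_t+\phi+\text{noise},\qquad x_{t+1}=x_t+\eta_ty_t .$$
Without the slope $\phi$ and the noise, this system has nonnegative coefficients, so a positive push stays positive. For small $\eta$, the momentum settles near $\lambda x_t/(1-\beta)$, and $x_t$ grows by a factor of about $1+\eta\lambda/(1-\beta)$ per step.

Now take the covariance of both equations with an earlier boosted step. The slope drops out because it is constant, and the later noise drops out because it is uncorrelated with the past. The covariances therefore obey the system with nonnegative coefficients.

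For a general $f$, a Taylor error remains. Bounded momentum rules out exponential growth, so this error must be large enough to offset the push. A large Taylor error requires a large displacement, and large displacements are rare.

### 2.2 Related works

**Heavy ball method:** The method is due to Polyak (1964). Liu et al. (2018) found the factor $1-\beta$ in the escape time through a diffusion approximation. The theorem of WLA also appears in Wang (2021), and we know of no shorter proof in the literature. Our Lemma 1 adapts the descent argument of Défossez et al. (2020, Appendix B) to varying step sizes. The identity in the proof of Lemma 2 is a form of the auxiliary sequence of Ghadimi et al. (2015).

**Second-order guarantees:** CNC and the boosted steps come from Daneshmand et al. (2018), who also return a random iterate, following Ghadimi and Lan (2013). Fang et al. (2019) and Jin et al. (2019) obtain better powers of $\epsilon$ with other algorithms and noise assumptions. Lemma 2 is an averaged form of the "improve or localize" principle of Jin et al. (2018), which also underlies Lemma 1 of WLA.

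**Ideas behind the escape lemma:** Conditioning a short time in the past is a standard device for Markovian noise; see Srikant and Ying (2019). Our centering cancels the gradient at the saddle, much as subtracting two coupled runs does in Jin et al. (2017). That a trajectory of subexponential growth must have its unstable component balanced by nonlinear errors is the classical Lyapunov–Perron principle. Qiu et al. (2026) use that principle for asymptotic saddle avoidance. Our addition is the scalar covariance recursion that combines these ideas. No result from these papers is assumed below.

## 3 Main Results

### 3.1 Required properties

We work under the standing assumptions of WLA:

- $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz.
- $f(w_0)-\inf f\le\Delta$ for some $\Delta>0$.
- For all $t$, we have $\mathbb E_t[g_t]=\nabla f(w_t)$ and $\|m_t\|\le c$. Our $c$ is their $c_m$.

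Their bound $\sigma^2$ on the noise is not needed. By weakening the constants, we may take $L,\rho,c\ge1$ and $\gamma\le1$. Throughout, $\epsilon,\delta\in(0,1]$.

Besides elementary inequalities, we use the following textbook facts.

- Taylor's bounds: $f(w+D)\le f(w)+\langle\nabla f(w),D\rangle+\frac L2\|D\|^2$ and $\|\nabla f(w+D)-\nabla f(w)-\nabla^2f(w)D\|\le\frac\rho2\|D\|^2$.
- Weyl's inequality: $|\lambda_{\min}(H)-\lambda_{\min}(H')|\le\|H-H'\|$ for symmetric $H,H'$.
- Doob's inequality: $\mathbb E\max_{i\le n}\|M_i\|^2\le4\,\mathbb E\|M_n\|^2$ for a square-integrable martingale $(M_i)$.

### 3.2 Convergence results

Set
$$B:=\frac{b^2\delta\gamma\epsilon^2\,r}{10^5\rho c}.$$
We call the parameters $r,\eta,\tau$ and an integer $K$ *admissible* if
$$r\le\frac{b^3\delta\gamma\epsilon^2}{10^5\rho Lc^3},\qquad \frac{3b}{\eta\epsilon}\le\tau\le\frac{r^2}{\eta^2},\qquad K\ge\frac\Delta B. \tag{1}$$

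**Theorem 1.** *Suppose that CNC holds. Run Algorithm 1 for $T=K\tau$ iterations, and draw $t_0$ uniformly from $\{0,\tau,\dots,(K-1)\tau\}$, independently of the run.*

*(i) For every $\beta\in[0,1)$ and all admissible parameters, $w_{t_0}$ is an $(\epsilon,\epsilon)$-second-order stationary point with probability at least $1-\delta$.*

*(ii) If $L(1-\beta)^3\ge1$, then the choice*
$$r=\frac{\delta\gamma\epsilon^2}{10^5\rho L^2c^3},\qquad \eta=\frac{\epsilon r^2}4,\qquad \tau=\Big\lceil\frac{3(1-\beta)}{\eta\epsilon}\Big\rceil,\qquad K=\Big\lceil\frac\Delta{r^2}\Big\rceil$$
*is admissible. It gives*
$$r=\Theta(\epsilon^2),\quad\eta=\Theta(\epsilon^5),\quad\tau=O\big((1-\beta)\epsilon^{-6}\big),\quad T=O\big((1-\beta)\epsilon^{-10}\big),$$
*with implied constants that do not depend on $\beta$, $\epsilon$ or $d$.*

**Remark 1 (the role of $\beta$).** The condition in (ii) follows from the first of the six constraints that WLA place on $\beta$. Hence Theorem 1 implies their Theorem 1. The step sizes in (ii) do not depend on $\beta$. As in WLA, the factor $1-\beta$ compares momentum parameters at the same step sizes.

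**Remark 2 (the parameters of WLA).** Part (i) also covers the longer periods that WLA use. Their Appendix E requires $\eta^2\tau\le r^2$, a period at least of order $b/(\eta\epsilon)$ times a logarithm, and
$$r\le\frac{\delta\gamma\epsilon^2}{1152\,\rho Lc^3\sigma^2c_h},\qquad\text{where }\sigma^2b^3>1\text{ and }c_h\ge1 .$$
They run $2\Delta/(\delta\mathcal F_{thred})$ periods, where $\mathcal F_{thred}\le b^3\gamma\epsilon^2r/(576\rho c)$. These conditions imply (1) up to the values of the absolute constants.

#### 3.2.1 Escaping saddle points

From now on the parameters are admissible and $t_0$ is as in Theorem 1. We record four immediate consequences of (1):
$$\eta\le r\le b^3,\qquad Lr\le b,\qquad \eta\le\frac{r^2}{3b},\qquad \frac{Lc^2r^2}{b}\le B. \tag{2}$$

The first lemma says that gradients are small on average. It is proved in Appendix A.

**Lemma 1.** *For every integer $n\ge1$,*
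$$\mathbb E\sum_{t=t_0}^{t_0+n\tau-1}\eta_t\|\nabla f(w_t)\|^2\le3n^2B .$$

Next we measure the movement after time $t_0$, discounted at the rate at which a saddle would expel the iterates:
$$q:=1+\frac{\eta\epsilon}{3b},\qquad Z:=\sup_{i\ge1}\;q^{1-i}\big(rc+\|w_{t_0+i}-w_{t_0}\|\big)^2 .$$
Every step has length at most $rc$, so $Z$ is bounded. It involves iterates after time $T$, but these occur only in the analysis. The second lemma is proved in Appendix B.

**Lemma 2.** $\ \mathbb E Z\le 5200\,B/(b\epsilon)$.

The third lemma is the only place where the Hessian and CNC are used.

**Lemma 3.** *Let $S$ be the event that $\|\nabla f(w_{t_0})\|\le b\sqrt\gamma\,\epsilon/4$ and $\lambda_{\min}(\nabla^2f(w_{t_0}))<-\epsilon$. Then*
$$\mathbb P(S)\le\frac{12\rho c}{\gamma r\epsilon}\,\mathbb EZ .$$

*Proof.* It suffices to treat each fixed value of $t_0$. We condition on an earlier time $s$. It lies far enough back for the momentum to be refreshed, but close enough that the iterate barely moves. Put
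$$J:=\Big\lfloor\frac{4c}{b\sqrt\gamma}\Big\rfloor,\qquad s:=\max\{t_0-J,0\},\qquad h:=\frac{r\sqrt\gamma}{20}.$$
By (2) and (1), $J\eta c\le4c^2r^2/(3b^2\sqrt\gamma)\le h$. In particular $J\eta\le r<3b\le\tau\eta$, so $J<\tau$ and no step in $[s,t_0)$ is boosted. Therefore
$$\|w_t-w_s\|\le h\qquad\text{for }s\le t\le t_0. \tag{3}$$

Write $m=m_{t_0}$, $v=v_{t_0}$ and $p=\mathbb P_s(S)$. Define the escape component of the momentum and its centered version,
$$a:=\mathbf 1_S\,\langle v,m\rangle\,v,\qquad u:=a-\mathbb E_s a .$$
Then $\|u\|\le2c$ and $\mathbb E_su=0$, and $u$ is determined by $w_0,\dots,w_{t_0+1}$. We follow the two covariances
$$x_i:=\mathbb E_s\langle u,\,w_s-w_{t_0+i}\rangle,\qquad y_i:=\mathbb E_s\langle u,\,m_{t_0+i}\rangle .$$

*Step 1: the initial push.* Unrolling the momentum gives
$$m=\beta^{J+1}m_{s-1}+\sum_{t=s}^{t_0}\beta^{t_0-t}g_t ,$$
where the first term is zero if $t_0=0$. We have $\beta^{J+1}\le1/(b(J+1))\le\sqrt\gamma/(4c)$. By (3), each $g_t$ in the sum satisfies
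$$\|\mathbb E_sg_t\|\le\|\nabla f(w_s)\|+Lh\le\|\nabla f(w_{t_0})\|+2Lh .$$
On $S$, using $Lr\le b$, we obtain
$$\|\mathbb E_sm\|\le\frac{\sqrt\gamma}4+\frac{\sqrt\gamma}4+\frac{2Lh}b\le0.6\sqrt\gamma .$$

For any bounded random vector $X$, we have $\mathbb E_s\langle u,X\rangle=\mathbb E_s\langle a,X-\mathbb E_sX\rangle$. Since $w_{t_0+1}=w_{t_0}-rm$, both $y_0$ and $x_1/r$ thus have the form $\mathbb E_s\langle a,m-z\rangle$, with
$$z=\mathbb E_sm\qquad\text{and}\qquad z=\mathbb E_sm+\frac{w_{t_0}-\mathbb E_sw_{t_0}}r$$
respectively. In both cases $\|z\|\le0.6\sqrt\gamma+2h/r=0.7\sqrt\gamma$ on $S$, so
$$\langle a,m-z\rangle\ge\tfrac12\mathbf 1_S\big(\langle v,m\rangle^2-\|z\|^2\big)\ge\tfrac12\mathbf 1_S\big(\langle v,m\rangle^2-\gamma/2\big).$$
The event $S$ is determined by $w_{t_0}$, so CNC gives $\mathbb E_s[\mathbf 1_S\langle v,m\rangle^2]\ge\gamma p$. Hence
$$y_0\ge\gamma p/4,\qquad x_1\ge r\gamma p/4. \tag{4}$$

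*Step 2: the recursion.* Let $H=\nabla^2f(w_s)$ and $\lambda=\max\{\epsilon,-\lambda_{\min}(H)\}$. By (3), $\|H-\nabla^2f(w_{t_0})\|\le\rho h$. On $S$, Weyl's inequality puts the eigenvalue belonging to $v$ within $\rho h$ of $-\lambda$, so $\|(H+\lambda I)v\|\le2\rho h$. As $H$ and $\lambda$ are known at time $s$, it follows that
$$\|(H+\lambda I)u\|\le4\rho ch .$$
For $i\ge1$ and $D=w_{t_0+i}-w_s$, Taylor's bound now gives
$$
\begin{aligned}
\langle u,\nabla f(w_{t_0+i})-\nabla f(w_s)\rangle
&\ge-\lambda\langle u,D\rangle-\rho c\,\big(4h\|D\|+\|D\|^2\big)\\
&\ge-\lambda\langle u,D\rangle-\rho c\,q^{i-1}Z .
\end{aligned}
$$
The second line uses $\|D\|+2h\le\|w_{t_0+i}-w_{t_0}\|+3h$ and $3h\le rc$.

Apply $\mathbb E_s$. The term $\nabla f(w_s)$ vanishes because $u$ is centered. We may replace $\nabla f(w_{t_0+i})$ by $g_{t_0+i}$, because $u$ is known before $g_{t_0+i}$ is drawn. With $A:=\rho c\,\mathbb E_sZ>0$, the algorithm yields
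$$y_i\ge\beta y_{i-1}+\lambda x_i-q^{i-1}A,\qquad x_{i+1}=x_i+\eta_{t_0+i}\,y_i\qquad(i\ge1). \tag{5}$$

*Step 3: the induction.* Fix a history up to time $s$, outside a null set, so that (4) and (5) are statements about real numbers. Suppose that $p\ge12A/(\gamma r\epsilon)$. We claim that
$$x_i\ge\frac{3A}\epsilon\,q^{i-1}\qquad\text{and}\qquad y_{i-1}\ge\frac Ab\,q^{i-1}\qquad\text{for all }i\ge1 .$$
For $i=1$ this follows from (4) and $r\le b$. Assume it for some $i$. We have $\lambda\ge\epsilon$, and (2) gives $q\le1+b$ and $\eta_{t_0+i}\ge\eta$. So (5) implies
$$y_i\ge\Big(\frac\beta b+2\Big)Aq^{i-1}=\frac{1+b}b\,Aq^{i-1}\ge\frac Ab\,q^i,\qquad x_{i+1}\ge\Big(\frac3\epsilon+\frac\eta b\Big)Aq^{i-1}=\frac{3A}\epsilon\,q^i .$$
This proves the claim, so $x_i$ grows exponentially. But steps have length at most $rc$, so $x_i\le2c(h+irc)$, a contradiction.

Thus $p<12\rho c\,\mathbb E_sZ/(\gamma r\epsilon)$ almost surely. Taking expectations proves the lemma. ∎

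Theorem 1 follows from the three lemmas and Markov's inequality, as shown in Appendix C.

## 4 Conclusion

Under the standing assumptions, CNC alone gives the second-order guarantee of WLA. At a saddle, a boosted step creates a positive covariance. Momentum amplifies it by a factor of $1+\eta\epsilon/(3(1-\beta))$ per step, unless the iterates move far enough for the quadratic model to fail. This growth rate is the source of the factor $1-\beta$. We have not optimized the numerical constants, and the argument still relies on bounded momentum and on the boosted steps.

## References

- H. Daneshmand, J. Kohler, A. Lucchi and T. Hofmann. Escaping saddles with stochastic gradients. ICML, 2018. arXiv:1803.05999.
- A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.
- C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019. arXiv:1902.00247.
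- E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.
- T. Liu, Z. Chen, E. Zhou and T. Zhao. A diffusion approximation theory of momentum SGD in nonconvex optimization. arXiv:1802.05155, 2018.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Computational Mathematics and Mathematical Physics, 1964.
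- J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.
- R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. COLT, 2019. arXiv:1902.00923.
- J.-K. Wang. Understanding modern techniques in optimization: Frank-Wolfe, Nesterov's momentum, and Polyak's momentum. arXiv:2106.12923, 2021.
- J.-K. Wang, C.-H. Lin and J. Abernethy. Escaping saddle points faster with stochastic momentum. ICLR, 2020. arXiv:2106.02985.

## A Proof of Lemma 1

Let $G_t=\mathbb E\|\nabla f(w_t)\|^2$ and $\pi_t=\mathbb E\langle\nabla f(w_t),m_t\rangle$, so that $\pi_0=G_0$. For $t\ge1$ we have $\|\nabla f(w_t)-\nabla f(w_{t-1})\|\le Lc\,\eta_{t-1}$, and therefore
$$\pi_t=G_t+\beta\,\mathbb E\langle\nabla f(w_t),m_{t-1}\rangle\ge G_t+\beta\pi_{t-1}-\beta Lc^2\eta_{t-1}.$$
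Unrolling and dropping the nonnegative terms in $G_0,\dots,G_{t-1}$ gives $\pi_t\ge G_t-Lc^2\sum_{j=1}^t\beta^j\eta_{t-j}$. By smoothness,
$$\mathbb E[f(w_{t+1})-f(w_t)]\le-\eta_t\pi_t+\tfrac12Lc^2\eta_t^2\le-\eta_tG_t+Lc^2\sum_{j=0}^t\beta^j\eta_t\eta_{t-j}.$$
Sum over $0\le t<nK\tau$. For each $j$, Cauchy–Schwarz and (1) give
$$\sum_{t\ge j}\eta_t\eta_{t-j}\le\sum_t\eta_t^2\le nK(r^2+\tau\eta^2)\le2nKr^2 .$$
Hence, by (1) and (2),
$$\sum_{t<nK\tau}\eta_tG_t\le\Delta+\frac{2nKLc^2r^2}b\le3nKB .$$
The $K$ possible windows $[t_0,t_0+n\tau)$ lie in $[0,nK\tau)$, and each $t$ belongs to at most $n$ of them. The average over the windows is thus at most $(n/K)\cdot3nKB=3n^2B$. ∎

## B Proof of Lemma 2

Let $N=\lceil3b/(\eta\epsilon)\rceil$. Then $N\le\tau$, $\eta N\le4b/\epsilon$ and $q^N\ge2$. Grouping the indices $i$ into blocks of length $N$ gives
$$Z\le\sum_{n\ge1}2^{1-n}R_n^2,\qquad\text{where } R_n:=rc+\max_{1\le i\le nN}\|w_{t_0+i}-w_{t_0}\| .$$
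Sum the relation $m_t-\beta m_{t-1}=g_t$ over $t_0\le t<t_0+i$. With all sums taken over this range, we get
$$w_{t_0}-w_{t_0+i}=\frac\eta b\sum_tg_t+\frac{\eta\beta}b\,(m_{t_0-1}-m_{t_0+i-1})+\sum_t(\eta_t-\eta)\,m_t .$$
For $i\le nN$, the last sum has at most $n$ nonzero terms. Writing $\zeta_t=g_t-\nabla f(w_t)$, we obtain
$$R_n\le\frac{(n+3)rc}b+\frac\eta b\sum_{t=t_0}^{t_0+nN-1}\|\nabla f(w_t)\|+\frac\eta b\max_{i\le nN}\Big\|\sum_{t=t_0}^{t_0+i-1}\zeta_t\Big\| .$$
Let $U=\sqrt{B/(b\epsilon)}$, so that $rc/b\le U$ by (2). We bound the three terms in turn.

- The first is at most $4nU$.
- By Cauchy–Schwarz, $\eta\le\eta_t$ and Lemma 1, the second has mean square at most $(n\eta N/b^2)\cdot3n^2B\le12n^3U^2$.
- The vectors $\zeta_t=m_t-\mathbb E_tm_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le c^2$. Apply Doob's inequality for each value of $t_0$, and use $\eta^2N\le r^2$. The third term then has mean square at most $4nN\eta^2c^2/b^2\le4nU^2$.

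The triangle inequality in mean square gives
$$\mathbb ER_n^2\le(4+\sqrt{12}+2)^2\,n^3U^2\le100\,n^3U^2 .$$
Since $\sum_{n\ge1}n^32^{1-n}=52$, we conclude that $\mathbb EZ\le5200\,U^2$. ∎

## C Proof of Theorem 1

(i) If $w_{t_0}$ is not an $(\epsilon,\epsilon)$-second-order stationary point, then either $\|\nabla f(w_{t_0})\|>b\sqrt\gamma\,\epsilon/4$ or $S$ occurs. Since $\eta_{t_0}=r$, Lemma 1 with $n=1$ gives $\mathbb E\|\nabla f(w_{t_0})\|^2\le3B/r$. Apply Markov's inequality to the first event, and Lemmas 2 and 3 to the second. The failure probability is at most
$$\frac{48B}{b^2\gamma\epsilon^2r}+\frac{62400\,\rho c\,B}{b\gamma\epsilon^2r}=\Big(\frac{48}{\rho c}+62400\,b\Big)\frac{\delta}{10^5}<\delta .$$

(ii) The condition on $r$ in (1) holds because $1/L\le b^3$. Next, $\eta\le b$, so
$$\frac{3b}{\eta\epsilon}\le\tau\le\frac{4b}{\eta\epsilon}=\frac{16b}{\epsilon^2r^2}=\frac{b\,r^2}{\eta^2}\le\frac{r^2}{\eta^2}.$$
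Finally $B\ge Lc^2r^2/b\ge r^2$, so $K\ge\Delta/B$. The parameters are therefore admissible, and
$$T=K\tau\le\Big(1+\frac\Delta{r^2}\Big)\frac{16(1-\beta)}{\epsilon^2r^2}=O\big((1-\beta)\,\epsilon^{-10}\big).\qquad∎$$
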